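\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Mixing Bound for\\ Stochastic Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Daneshmand and Hofmann bounded the Wasserstein distance between two runs of stochastic accelerated gradient descent (SAGD) on least squares in terms of the pseudospectral radius of a $3d\times 3d$ moment matrix. We prove their theorem in two short steps: we compute the mean and variance of one coordinate of one update, and we bound one term of a nonnegative series by its sum. The proof needs no analysis of random matrix products and no theorem on pseudospectra. It lowers the prefactor from $18d^{3/2}$ to $\sqrt{8d}$, which is the optimal order. The original statement tacitly takes the squared input coordinates to be uncorrelated, and we show that it can fail otherwise. Our matrix equals the original one when they are uncorrelated and corrects it when they are not. A few more lines extend the bound to every input with finite fourth moments.
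\end{abstract}

\section{Introduction}

A stochastic gradient method with a constant stepsize is a Markov chain, and a basic question about it is how fast it forgets its starting point. Least-squares regression is the standard setting for this question. There one minimizes
\[
 f(w)=\E f_z(w),\qquad f_z(w)=\tfrac12\bigl(y-\langle w,x\rangle\bigr)^2,\qquad z=(x,y)\in\R^d\times\R,
\]
using i.i.d.\ copies $z_n=(x_n,y_n)$ of $z$.

\paragraph{The SAGD chain.}
Given real parameters $\alpha,\beta,\gamma$, the method iterates
\[
 w_{n+1}=w_n+\beta(w_n-w_{n-1})-\gamma\nabla f_{z_n}\bigl(w_n+\alpha(w_n-w_{n-1})\bigr).
\]
Stochastic gradient descent (SGD) is the case $\alpha=\beta=0$. The pairs $u_n=(w_n,w_{n-1})$ form a Markov chain:
\begin{equation}\label{eq:chain}
 u_{n+1}=A_nu_n+\begin{bmatrix}\gamma y_nx_n\\0\end{bmatrix},\qquad
 A_n=\begin{bmatrix}(1+\beta)I-(1+\alpha)\gamma x_nx_n^\top&\alpha\gamma x_nx_n^\top-\beta I\\ I&0\end{bmatrix}.
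\end{equation}

\paragraph{The mixing bound and its original proof.}
The main theorem of Zhang, Daneshmand and Hofmann \cite[Theorem~5]{zdh} bounds the squared Wasserstein distance between two runs of \eqref{eq:chain} by a multiple of $\rho_\epsilon(C)^{n+1}/\epsilon$. Here $C$ is an explicit matrix built from moments of the input, and $\rho_\epsilon$ is the pseudospectral radius.

Their proof studies $\E[B_n^\top B_n]$, where $B_n$ is a product of $n$ of the matrices $A_t$. It has five ingredients: a matrix fourth-moment identity (their Lemma~16), a splitting of the matrix recursion into drift and noise (Lemma~20), an induction showing that all four blocks stay diagonal in a common basis (Corollary~21), a norm comparison (Lemma~22), and the quoted inequality $\|C^n\|\le\rho_\epsilon(C)^{n+1}/\epsilon$ (Lemma~1), which rests on Cauchy's integral formula.

\paragraph{A shorter route.}
Two observations replace these ingredients. First, $C^\top$ is the table of coefficients in the rule ``second moment $=$ squared mean $+$ variance'', applied to each coordinate of one update. Correlations between different coordinates of the iterates never enter, so there is no matrix structure to maintain. Second, the quantities to be bounded are mean squares. Being nonnegative, each is controlled by their generating series, which is a matrix element of the resolvent of $C$ at one real point. The definition of $\rho_\epsilon$ bounds that resolvent directly, so $\|C^n\|$ is never estimated. Section~\ref{sec:proof} contains the whole proof.

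\section{Related Works}

The theorem, the matrix $C$ and the coupling are those of \cite{zdh}, who follow the treatment of SGD in \cite{ddb}. We know of no other proof of this theorem. Wasserstein and moment contraction for momentum methods are proved under different hypotheses, and with different rates, in \cite{can,wu,lee}.

Recursions for second moments in the eigenbasis of the input covariance are classical in adaptive filtering; see \cite{feuer}, and \cite{roy} for momentum. Bordelon and Pehlevan \cite{bp} give such a recursion for SGD with Gaussian features, and an upper bound under a fourth-moment inequality. Our Theorem~\ref{thm:general} is in the spirit of that bound. Andreyev et al.\ \cite{andreyev} track the same three moments as we do in a scalar model, and Morwani et al.\ \cite{morwani} study the covariance operator of momentum methods with Gaussian inputs. The closest work in method is that of Velikanov, Kuznedelev and Yarotsky \cite{vky}. They reduce the covariance recursion of the heavy-ball method to its diagonal, form the generating function of the loss, and use nonnegativity to locate a dominant singularity on the real axis.

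Bounding a nonnegative coefficient by a value of its generating function is the elementary saddle-point bound \cite[Chapter~IV]{fs}. That the real resolvent suffices for positive systems is familiar from the theory of stability radii \cite{hs}. Neither of our two tools is therefore new. Our contribution is to prove the theorem of \cite{zdh} from them alone, together with the correction, the sharp order of the prefactor and the extension that this proof yields.

\section{Preliminaries}

\paragraph{Notations.}
Products and squares of vectors are taken coordinatewise: $(ab)_i=a_ib_i$ and $a^2=aa$. The all-ones vector of $\R^d$ is $\ones$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. We write $\nu(Z)$ for the law of $Z$. The squared Wasserstein distance $W_2^2(\nu,\nu')$ is the infimum of $\E\|Z-Z'\|^2$ over all pairs with $Z\sim\nu$ and $Z'\sim\nu'$.

\paragraph{Pseudospectrum.}
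For a square matrix $M$ with spectral radius $\rho(M)$, and for $\epsilon>0$, put
\[
 \rho_\epsilon(M)=\sup\bigl\{|\zeta| : \zeta\in\mathbb{C}\text{ is an eigenvalue of $M$, or }\|(\zeta I-M)^{-1}\|\ge1/\epsilon\bigr\}.
\]
This is written $\|M\|_{\rho_\epsilon}$ in \cite{zdh}. By definition, a real $r>\rho_\epsilon(M)$ satisfies $r>\rho(M)$ and $\|(rI-M)^{-1}\|<1/\epsilon$.

\paragraph{Input distribution.}
Throughout, $\E\|x\|^4<\infty$. We write $x=Uv$ with $U$ orthogonal and $\E[vv^\top]=\diag(\sigma)$, and we set $k=(\E v_1^4,\dots,\E v_d^4)$.

\begin{assumption}\label{as:input}
Either the law of $v$ is unchanged when the sign of any one coordinate is flipped, or the coordinates of $v$ are independent and centered.
\end{assumption}

The first case is the symmetry assumption of \cite{zdh}, in the sense in which their proof uses it. The second is an extension that they announce.

\section{Mixing analysis}

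\paragraph{Coupled runs.}
Let $u_n^{(0)}$ and $u_n^{(1)}$ follow \eqref{eq:chain} with the same samples, drawn independently of the initial pair $(u_0^{(0)},u_0^{(1)})$. Put
\[
 \delta_n=\E\|u_n^{(0)}-u_n^{(1)}\|^2 .
\]
We take $\delta_0<\infty$, since otherwise there is nothing to prove.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:input}, for all $n\ge0$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
 W_2^2\bigl(\nu(u_n^{(0)}),\nu(u_n^{(1)})\bigr)\le\delta_n\le\sqrt{8d}\;\delta_0\,\frac{\rho_\epsilon(C)^{n+1}}{\epsilon},
\end{equation}
where
\begin{equation}\label{eq:C}
 C=\begin{bmatrix}
 D_1^2+(1+\alpha)^2K&2D_1&I\\
 D_1D_2-\alpha(1+\alpha)K&D_2&0\\
 D_2^2+\alpha^2K&0&0
 \end{bmatrix},\qquad
 \begin{aligned}
 D_1&=(1+\beta)I-\gamma(1+\alpha)\diag(\sigma),\\
 D_2&=\alpha\gamma\diag(\sigma)-\beta I,\\
 K_{ij}&=\gamma^2\bigl(\E[v_i^2v_j^2]-\sigma_i^2\,1_{\{i=j\}}\bigr).
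 \end{aligned}
\end{equation}
\end{theorem}

\paragraph{Relation to the original statement.}
Theorem~5 of \cite{zdh} is the Wasserstein bound in \eqref{eq:main}, with $18d^{3/2}$ in place of $\sqrt{8d}$ and with
\[
 K_0=\gamma^2\bigl(\diag(k-2\sigma^2)+\sigma\sigma^\top\bigr)
\]
in place of $K$. The matrices $K$ and $K_0$ have the same diagonal, and they are equal when
\begin{equation}\label{eq:uncorr}
 \E[v_i^2v_j^2]=\sigma_i\sigma_j\qquad(i\ne j).
\end{equation}
Condition \eqref{eq:uncorr} is not stated in \cite{zdh}, but it is used in the proof of their Lemma~16. It holds for independent coordinates, in particular for Gaussian inputs. Under \eqref{eq:uncorr}, Theorem~\ref{thm:main} is their theorem with the same matrix and a smaller constant. Without \eqref{eq:uncorr}, the bound with $K_0$ can be false (Example~\ref{ex:false}), while Theorem~\ref{thm:main} still applies.

\paragraph{Arbitrary inputs.}
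The authors of \cite{zdh} ask whether their assumption on the input can be relaxed. It can be dropped, at the price of enlarging $K$. This also covers inputs that are symmetric only in their marginals.

\begin{theorem}\label{thm:general}
For every input with $\E\|x\|^4<\infty$, the bound \eqref{eq:main} holds once $K$ is replaced in \eqref{eq:C} by the matrix
\[
 \widehat K_{ji}=\gamma^2\Bigl(\sum_{l=1}^d\bigl|\E[v_i^2v_jv_l]\bigr|-\sigma_i^2\,1_{\{i=j\}}\Bigr).
\]
Under Assumption~\ref{as:input}, $\widehat K=K$.
\end{theorem}

\paragraph{Geometric ergodicity.}
Either theorem gives a mixing rate in the usual way.

\begin{corollary}\label{cor:mix}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:general}, with the corresponding matrix $C$, suppose that $\E\|yx\|^2<\infty$ and $\rho_\epsilon(C)<1$. Then \eqref{eq:chain} has exactly one invariant law $\pi$ with finite second moment, and
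\[
 W_2^2(\nu(u_n),\pi)\le\sqrt{8d}\;W_2^2(\nu(u_0),\pi)\,\rho_\epsilon(C)^{n+1}/\epsilon .
\]
\end{corollary}

Theorem~\ref{thm:general} and Corollary~\ref{cor:mix} are proved in the Supplementary. Lemma~4 of \cite{zdh}, which identifies $\pi$ in terms of the invariant law of SGD, plays no part in their Theorem~5. We neither use nor assert it.

\section{Examples}

The first example shows that the correction to $K_0$ is necessary, and the second that the order $\sqrt d$ is optimal. In both, $U=I$, $y=0$, $\alpha=\beta=0$ and $\gamma=1$, so only the first block row of $C$ is nonzero. We start from $u_0^{(0)}=(w,w)$, where $w$ is the last coordinate vector, and from $u_0^{(1)}=0$. The second run stays at $0$. Hence $W_2^2=\delta_n$ at time $n$, and $\delta_0=2$.

\begin{example}[Correlated squares]\label{ex:false}
Let $d=2$. With probability $1/2$ let $v=0$, and otherwise let $v$ be uniform on $\{-1,1\}^2$.
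\end{example}

This law is invariant under all sign flips, and $\sigma_i=k_i=1/2$. The update matrix $I-vv^\top$ is the identity or a reflection, so $W_2^2=2$ for every $n$. With $K_0$, however, the upper left block of $C$ is $\frac14(I+\ones\ones^\top)$, so $\rho(C)=3/4$. The resolvent is then bounded on $\{|\zeta|\ge4/5\}$, which gives $\rho_\epsilon(C)\le4/5$ for small $\epsilon$. The bound with $K_0$ thus tends to zero, and fails whatever the prefactor. With $K$, the block is $\frac12\ones\ones^\top$ and $\rho(C)=1$, the true rate.

\begin{example}[Dependence on the dimension]\label{ex:sharp}
Let $v_i=\pm\sqrt{\sigma_i}$ with independent fair signs, where $\sigma=(d^{-1/2},\dots,d^{-1/2},1)$.
\end{example}

The blocks in the first row of $C$ are $I-2\diag(\sigma)+\sigma\sigma^\top$, $2I-2\diag(\sigma)$ and $I$. Their norms are at most $3$, $2$ and $1$, so $\|C\|\le\sqrt{14}<4$ and $\rho_4(C)\le\|C\|+4<8$. On the other hand,
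\[
 \delta_1=\E\|w-v_dv\|^2+1=(d-1)/\sqrt d+1\ge\sqrt d .
\]
Taking $n=1$ and $\epsilon=4$ shows that $\sqrt{8d}$ cannot be replaced in \eqref{eq:main} by anything smaller than $\sqrt d/32$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The two runs form a coupling of their laws, so $W_2^2\le\delta_n$. Write $u_n^{(0)}-u_n^{(1)}=(Ua_n,Ub_n)$. The additive terms in \eqref{eq:chain} cancel, so one step sends $(a,b)$ to $(a',a)$, where
\[
 a'=(1+\beta)a-\beta b-\gamma\langle v,h\rangle v,\qquad h=(1+\alpha)a-\alpha b,
\]
and $v$ is independent of $(a,b)$.

\paragraph{Step 1: a mean and a variance.}
For $j\ne l$ we have $\E[v_i^2v_jv_l]=0$. Indeed, one of $v_j,v_l$ occurs exactly once in this product, and we may flip its sign or factor out its mean. So for fixed $(a,b)$,
\begin{equation}\label{eq:var}
 \E a'=D_1a+D_2b=:g,\qquad
 \Var(a_i')=\gamma^2\Bigl(\sum_{j,l}\E[v_i^2v_jv_l]\,h_jh_l-\sigma_i^2h_i^2\Bigr)=(Kh^2)_i .
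\end{equation}
Put $q(a,b)=(a^2,\,2ab,\,b^2)\in\R^{3d}$. Then
\begin{equation}\label{eq:step}
 \E\,q(a',a)=\bigl(g^2+Kh^2,\ 2ga,\ a^2\bigr)=C^\top q(a,b).
\end{equation}
To check the last equality, note that $K$ is symmetric and compare the columns of \eqref{eq:C} with
\begin{align*}
 g^2&=D_1^2\,a^2+D_1D_2\,(2ab)+D_2^2\,b^2,\\
 h^2&=(1+\alpha)^2a^2-\alpha(1+\alpha)(2ab)+\alpha^2b^2,\\
 2ga&=2D_1\,a^2+D_2\,(2ab).
\end{align*}
Let $m=\E\,q(a_0,b_0)$ and $e=(\ones,0,\ones)$. Since $\|a\|^2+\|b\|^2=\langle q(a,b),e\rangle$, iterating \eqref{eq:step} gives
\begin{equation}\label{eq:exact}
 \delta_n=\langle m,C^ne\rangle .
\end{equation}

\paragraph{Step 2: one term is at most the sum.}
Let $r>\rho_\epsilon(C)$. Then $r>\rho(C)$, so the geometric series $\sum_{t\ge0}C^t/r^{t+1}$ converges to $(rI-C)^{-1}$. The numbers $\langle m,C^te\rangle$ are nonnegative by \eqref{eq:exact}, and therefore
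\begin{equation}\label{eq:sum}
 \frac{\delta_n}{r^{n+1}}\le\sum_{t\ge0}\frac{\langle m,C^te\rangle}{r^{t+1}}
 =\bigl\langle m,(rI-C)^{-1}e\bigr\rangle\le\frac{\|m\|\,\|e\|}{\epsilon}.
\end{equation}
Here $\|e\|=\sqrt{2d}$, and $\|m\|\le\|m\|_1\le2\delta_0$ because $2|a_ib_i|\le a_i^2+b_i^2$. Letting $r\downarrow\rho_\epsilon(C)$ proves \eqref{eq:main}. \qed

\section{Discussions}

The mixing bound of \cite{zdh} follows from the one-step identity \eqref{eq:step} and the nonnegativity of a mean square. Both the pseudospectrum and the factor $\sqrt d$ enter only through the last inequality of \eqref{eq:sum}. Using H\"older's inequality there instead gives
\[
 \delta_n\le2\delta_0\,r^{n+1}\,\bigl\|(rI-C)^{-1}e\bigr\|_\infty\qquad\text{for every }r>\rho(C),
\]
a bound whose constant is found by solving one real linear system. We have not revisited the parameter tuning or the accelerated rates in the examples of \cite{zdh}, which are separate estimates on $C$. It also remains to understand how much the absolute values in $\widehat K$ cost for inputs that are far from symmetric.

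\begin{thebibliography}{99}

\bibitem{andreyev}
A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio and P.~Beneventano.
Momentum further constrains sharpness at the edge of stochastic stability.
arXiv:2604.14108, 2026.

\bibitem{bp}
B.~Bordelon and C.~Pehlevan.
Learning curves for SGD on structured features.
In \emph{ICLR}, 2022. arXiv:2106.02713.

\bibitem{can}
B.~Can, M.~G\"urb\"uzbalaban and L.~Zhu.
Accelerated linear convergence of stochastic momentum methods in Wasserstein distances.
In \emph{ICML}, 2019. arXiv:1901.07445.

\bibitem{ddb}
A.~Dieuleveut, A.~Durmus and F.~Bach.
Bridging the gap between constant step size stochastic gradient descent and Markov chains.
\emph{Annals of Statistics}, 48, 2020. arXiv:1707.06386.

\bibitem{feuer}
A.~Feuer and E.~Weinstein.
Convergence analysis of LMS filters with uncorrelated Gaussian data.
\emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33, 1985.

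\bibitem{fs}
P.~Flajolet and R.~Sedgewick.
\emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{hs}
D.~Hinrichsen and N.~K. Son.
Stability radii of positive discrete-time systems under affine parameter perturbations.
\emph{International Journal of Robust and Nonlinear Control}, 8, 1998.

\bibitem{lee}
Y.~Lee, J.~Zummo and W.~B. Wu.
A nonlinear time-series theory for constant-step SGD with momentum.
arXiv:2610.16034, 2026.

\bibitem{morwani}
D.~Morwani, A.~Meterez, P.~Nair and S.~Kakade.
Compute efficiency and serial runtime tradeoffs for stochastic momentum methods.
arXiv:2606.19179, 2026.

\bibitem{roy}
S.~Roy and J.~J. Shynk.
Analysis of the momentum LMS algorithm.
\emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 38, 1990.

\bibitem{vky}
M.~Velikanov, D.~Kuznedelev and D.~Yarotsky.
A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta.
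In \emph{ICLR}, 2023. arXiv:2206.11124.

\bibitem{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{wu}
W.~B. Wu.
Geometric moment contraction for stochastic Nesterov acceleration.
arXiv:2609.31303, 2026.

\bibitem{zdh}
P.~Zhang, H.~Daneshmand and T.~Hofmann.
Mixing of stochastic accelerated gradient descent.
arXiv:1910.14616, 2019.

\end{thebibliography}

\section{Supplementary}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:general}}

Keep the notation of Section~\ref{sec:proof}, and let $\widehat C$ be the matrix \eqref{eq:C} built from $\widehat K$. Under Assumption~\ref{as:input}, only the term $l=j$ survives in $\widehat K_{ji}$, so $\widehat K=K$.

That assumption was used only for the last equality in \eqref{eq:var}. For a general input, the inequality $|h_jh_l|\le(h_j^2+h_l^2)/2$ gives $\Var(a_i')\le(\widehat K^\top h^2)_i$ instead. Write the difference between the two sides as $s_i^2$, where $s\in\R^d$ depends on $(a,b)$. Then \eqref{eq:step} becomes
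\[
 \widehat C^\top q(a,b)=\bigl(g^2+\widehat K^\top h^2,\ 2ga,\ a^2\bigr)=\E\,q(a',a)+q(s,0).
\]
Put $V_n(a,b)=\langle q(a,b),\widehat C^ne\rangle$, and let $F_n(a,b)\ge0$ be the value of $\delta_n$ for the deterministic start $(a_0,b_0)=(a,b)$. Then $V_0=F_0$, and
\[
 V_{n+1}(a,b)=\E\,V_n(a',a)+V_n(s,0),\qquad F_{n+1}(a,b)=\E\,F_n(a',a).
\]
By induction, $V_n\ge F_n\ge0$ everywhere. Averaging over $(a_0,b_0)$ gives $0\le\delta_n\le\langle m,\widehat C^ne\rangle$ for all $n$. This is all that Step~2 needs from \eqref{eq:exact}, so Step~2 applies to $\widehat C$. \qed

\subsection{Proof of Corollary~\ref{cor:mix}}

The laws on $\R^{2d}$ with finite second moment form a complete metric space under $W_2$ \cite[Theorem~6.18]{villani}. The map $T:\nu(u_0)\mapsto\nu(u_1)$ preserves this space, because $\E\|x\|^4$ and $\E\|yx\|^2$ are finite. Taking the infimum over initial couplings in \eqref{eq:main} gives
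\[
 W_2^2(T^n\nu,T^n\nu')\le\sqrt{8d}\;W_2^2(\nu,\nu')\,\rho_\epsilon(C)^{n+1}/\epsilon .
\]
Thus $T^N$ is a strict contraction for some $N$, and it has a unique fixed point $\pi$. Since $T^N$ also fixes $T\pi$, we have $T\pi=\pi$. Every fixed point of $T$ is fixed by $T^N$, so $\pi$ is the only one. Setting $\nu'=\pi$ gives the stated bound. \qed

\end{document}
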